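# Inheritance Networks with Two Typicality Operators Are as Hard as $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$ uses several typicality operators to overcome the blocking of property inheritance. Concept satisfiability in it is known to be $\mathsf{NExp^{NP}}$-complete. We show that, with two operators, the lower bound already holds for acyclic inheritance networks. These are knowledge bases without roles, conjunction or disjunction, in which every axiom links one concept name to another or to its negation. With one operator, and under the usual convention that every name in its scope is minimized, the problem for networks is $\Sigma_2^p$-complete. Hence a second operator raises entailment in the lightweight logics $\textit{DL-Lite}_c\mathbf T_{\mathsf{min}}$ and Left Local $\mathcal{EL}^\bot\mathbf T_{\mathsf{min}}$ from $\Pi^p_2$-complete to co-$\mathsf{NExp^{NP}}$-complete.

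## 1 Introduction.

Typicality logics add exceptions to Description Logics (DLs) by ordering the elements of the domain. The concept $\mathbf T(A)$ denotes the minimal instances of $A$. In $\mathcal{ALC}+\mathbf T_{\mathsf{min}}$ (Giordano et al. 2013), conclusions are drawn from the models in which atypicality is minimal.

With a single order, a subclass that is exceptional in one respect inherits no defeasible property at all. Fernández Gil (2014) addressed this with the logic $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$, which has one order and one operator $\mathbf T_i$ for each aspect. The motivating example of that paper is

$$\mathsf{Penguin}\sqsubseteq\mathsf{Bird},\quad \mathbf T_1(\mathsf{Bird})\sqsubseteq\mathsf{Fly},\quad \mathbf T_2(\mathsf{Bird})\sqsubseteq\mathsf{Winged},\quad \mathbf T_1(\mathsf{Penguin})\sqsubseteq\neg\mathsf{Fly}.$$

Its main result is that concept satisfiability is $\mathsf{NExp^{NP}}$-complete for two or more operators. The upper bound is the same as the one known for a single operator. The lower bound is inherited from circumscribed $\mathcal{ALC}$ (Bonatti, Lutz, and Wolter 2009), and it uses roles and Boolean constructors.

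One would therefore hope for better bounds over a lightweight DL, and several results point that way. With one operator, entailment is in $\Pi_2^p$ for $\textit{DL-Lite}_c\mathbf T_{\mathsf{min}}$ and for Left Local $\mathcal{EL}^\bot\mathbf T_{\mathsf{min}}$ (Giordano et al. 2011). Circumscribed *DL-Lite* with defeasible inclusions also lies on the second level of the polynomial hierarchy (Bonatti, Faella, and Sauro 2011). So does a different multi-preference semantics for $\mathcal{EL}^+_\bot$ (Giordano and Theseider Dupré 2020). Circumscribed $\mathcal{EL}$ is as hard as circumscribed $\mathcal{ALC}$ (Lutz, Manière, and Nolte 2023), but it has qualified existential restrictions.

In this paper we show that this hope fails. Call a knowledge base a *network* if its axioms are single links like those of the penguin example and its assertions are atomic. We prove the following.

- With two operators, concept satisfiability for networks is $\mathsf{NExp^{NP}}$-hard, even if they are acyclic (Theorem 15). So the upper bound of Fernández Gil cannot be improved for any fragment that contains these networks.
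- With one operator, and with all names under $\mathbf T$ minimized, the problem is $\Sigma_2^p$-complete (Theorem 9). The upper bound is essentially that of Giordano et al. (2011). The lower bound shows that their two $\Pi^p_2$ bounds are tight.

A network has no roles with which to generate a large model or to pass information through it. Our reduction does both by minimization. An exponentially large formula is stored in the sets of concepts for which the elements are atypical, and every defect of the encoding yields a preferred model.

## 2 The logic $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$ and its networks.

We recall the role-free part of the logic of Fernández Gil (2014). Fix a number $k$ of operators. An *interpretation* $\mathcal I$ is a classical interpretation with strict partial orders $<_1,\dots,<_k$ on its domain $\Delta^{\mathcal I}$. The orders satisfy the Smoothness Condition for all subsets, which means that they are well-founded. The concept $\mathbf T_i(A)$ denotes the $<_i$-minimal elements of $A^{\mathcal I}$. We identify individuals with the elements they denote.

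**Definition 1 (Networks).** A *link* is an inclusion of one of the forms

$$A\sqsubseteq B,\qquad A\sqsubseteq\neg B,\qquad \mathbf T_i(A)\sqsubseteq B,\qquad \mathbf T_i(A)\sqsubseteq\neg B,$$

where $A$ and $B$ are concept names. It *leads from $A$ to $B$*. It is *strict* if it contains no $\mathbf T_i$, and *positive* if it contains no $\neg$.

A *network* consists of a finite TBox of links, a finite ABox of assertions $A(o)$, and finite sets $\mathcal L_1,\dots,\mathcal L_k$ of concept names. Each $\mathcal L_i$ must contain every name that occurs under $\mathbf T_i$. The network is *acyclic* if its links form no directed cycle.

The condition on $\mathcal L_i$ is the convention of Giordano et al. (2011; 2013). In our lower bounds, $\mathcal L_i$ is exactly the set of names under $\mathbf T_i$.

The *label* $\lambda^{\mathcal I}(x)$ of an element $x$ is the set of concept names it belongs to. Its *abnormality sets* are

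$$\mathrm{ab}^{\mathcal I}_i(x)=\{A\in\mathcal L_i\mid y\in A^{\mathcal I}\text{ for some }y<_i x\}.$$

In the modal notation of the cited papers, $A\in\mathrm{ab}_i(x)$ says that $x$ is an instance of $\neg\Box_i\neg A$. We use three facts without further mention.

- For $A\in\mathcal L_i$, we have $x\in\mathbf T_i(A)$ iff $A\in\lambda(x)\setminus\mathrm{ab}_i(x)$.
- If $A\in\mathrm{ab}_i(x)$, then some $y<_ix$ lies in $\mathbf T_i(A)$. We call $y$ a *witness*.
- If $y<_ix$, then $(\lambda(y)\cap\mathcal L_i)\cup\mathrm{ab}_i(y)\subseteq\mathrm{ab}_i(x)$.

**Definition 2 (Minimal models).** Write $\mathcal J\preceq\mathcal I$ if the two interpretations have the same domain, agree on the individuals, and satisfy $\mathrm{ab}_i^{\mathcal J}(x)\subseteq\mathrm{ab}_i^{\mathcal I}(x)$ for all $i$ and $x$. A model $\mathcal I$ is *minimal* if every model $\mathcal J\preceq\mathcal I$ has the same abnormality sets as $\mathcal I$.

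A concept is *satisfiable* if it is non-empty in some minimal model. *Subsumption* and *instance checking* ask whether an inclusion or an assertion holds in all minimal models. For networks, query concepts are Boolean combinations of concept names and of concepts $\mathbf T_i(A)$ with $A\in\mathcal L_i$. We do not need the unique name assumption.

*Remark.* If the positive links of a network form no cycle, the network can be made acyclic. Replace each link $L\sqsubseteq\neg B$ by $L\sqsubseteq\neg B^\circ$ and $B\sqsubseteq B^\circ$, where $B^\circ$ is fresh and in no $\mathcal L_i$. No link leaves $B^\circ$. Every new model is an old model, and every old model becomes a new one by setting $B^\circ=B$. Abnormality sets are unaffected, so queries over the old names keep their answers.

## 3 Selection problems and flags.

Both lower bounds start from the following problem.

**Definition 3 (Selection).** An instance consists of finite sets of *variables* and *indices*. Each index $w$ has a *sign* $b_w\in\{0,1\}$ and two non-empty sets $U(w,0)$ and $U(w,1)$ of at most three variables. A *selection* $\sigma$ maps indices to $\{0,1\}$. An assignment $\alpha$ of bits to the variables *satisfies* $\sigma$ if, for every $w$, some $u\in U(w,\sigma(w))$ has $\alpha(u)=b_w$. The instance is *positive* if some selection is unsatisfiable.

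In a *succinct* instance, the variables and the indices are the strings in $\{0,1\}^n$. The sign of $w$ is its last bit $w_n$, and a Boolean circuit lists $U(w,s)$ on input $(w,s)$.

**Lemma 4.** *Selection is $\Sigma_2^p$-hard, and succinct Selection is $\mathsf{NExp^{NP}}$-hard.*

*Proof.* An instance of co-CERT3COL is a graph whose edges are labelled with disjunctions of two literals. It is positive if, for some truth assignment, the edges with a true label form a graph that is not 3-colourable. The problem is $\Sigma^p_2$-complete (Stewart 1991). It is $\mathsf{NExp^{NP}}$-complete when vertices and Boolean variables are numbered in binary and the edges and labels are given by circuits (Eiter, Gottlob, and Mannila 1997; see also Bonatti, Lutz, and Wolter 2009).

Take a variable $p_{v,c}$ for each vertex $v$ and colour $c$, and a variable $q_\ell$ for each literal $\ell$. Introduce these indices:

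- for each Boolean variable $y$, one of sign 1 with the sets $\{q_y\}$ and $\{q_{\neg y}\}$;
- for each vertex $v$, one of sign 1 with both sets equal to $\{p_{v,1},p_{v,2},p_{v,3}\}$;
- for each edge $vv'$, literal $\ell$ in its label and colour $c$, one of sign 0 with both sets equal to $\{p_{v,c},p_{v',c},q_\ell\}$.

A selection amounts to a truth assignment, and it is satisfiable iff the resulting graph is 3-colourable.

In the succinct case, encode variables and indices by strings of a common polynomial length, with the sign as the last bit of an index. For each unused string $w$, let both sets be $\{z_{w_n}\}$, where $z_0,z_1$ are new variables. Then $U(w,s)$ is computable in polynomial time from the given circuits, so a circuit for it can be built in polynomial time. ∎

As is customary for minimal models (Eiter and Gottlob 1993), a satisfying assignment will correspond to a preferred model. We detect such a model by the loss of a flag.

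**Definition 5 (Rooted networks).** A network is *rooted* if there are names $R,Q$ outside all $\mathcal L_i$, an individual $a$, and sets $\mathcal F_i\subseteq\mathcal L_i$ of *flags*, not all empty, with these properties.

- The ABox contains $R(a)$. Every other individual in it is asserted to belong to a name $S$ for which $S\sqsubseteq\neg R$ is a link.
- The TBox contains the *root links*
$$R\sqsubseteq Y,\quad\mathbf T_i(Y)\sqsubseteq Q\quad(Y\in\mathcal F_i),\qquad\qquad \mathbf T_i(A)\sqsubseteq\neg R\quad(A\in\mathcal L_i\setminus\mathcal F_i).$$
- The name $Q$ occurs nowhere else.

A model is *flagged* if $\mathcal F_i\subseteq\mathrm{ab}_i(a)$ for all $i$.

**Lemma 6.** *For a rooted network, the following are equivalent:*

1. *some minimal model is flagged;*
2. *$Q(a)$ is not entailed;*
3. *$R\sqcap\neg Q$ is satisfiable, that is, $R\sqsubseteq Q$ is not entailed.*

*They hold if there is a finite model $\mathcal I$ such that all models $\mathcal J\preceq\mathcal I$ are flagged.*

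*Proof.* In a flagged model we can remove $a$ from $Q$ without violating a link or changing an abnormality set. So 1 implies 2, which clearly implies 3.

Let $r$ be an instance of $R\sqcap\neg Q$ in a minimal model. By the root links, $\mathcal F_i\subseteq\mathrm{ab}_i(r)$ for all $i$, and $r$ lies in no $\mathbf T_i(A)$ with $A\in\mathcal L_i$. In particular, $r$ is never a witness. Suppose $r\ne a$. Then no ABox individual denotes $r$. Empty its label and delete it from all orders. This gives a model in which the abnormality sets of $r$ are empty and all others are unchanged, contradicting minimality. Hence $r=a$, and 1 holds.

The last claim holds because every finite model has a minimal model $\preceq$-below it. ∎

## 4 Complexity of networks with one operator.

In this section $k=1$, and we omit the subscripts. Let $\mathrm{Reach}(A)$ contain $A$ and all names reachable from $A$ by positive links. In every model,

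$$A\in\mathrm{ab}(x)\quad\text{implies}\quad\mathrm{Reach}(A)\cap\mathcal L\subseteq\mathrm{ab}(x).\tag{1}$$

Indeed, a name with an instance below $x$ has a typical instance below $x$, and all links leaving that name apply to this instance.

### 4.1 Upper Bound.

Small models for one operator are due to Giordano et al. (2011). We give a short proof for networks, because it shows which property a second operator destroys.

**Lemma 7.** *In a one-operator network, a satisfiable concept is non-empty in a minimal model of polynomial size. An assertion that is not entailed fails in such a model.*

*Proof.* Let $\mathcal I$ be a minimal model of the required kind, of any size. Let $N$ be the set of elements named in the ABox or the query. For $\mathcal M\subseteq\mathcal L$, let $E(\mathcal M)$ be the set of $x\notin N$ for which $\lambda(x)\cup\mathrm{ab}(x)$ meets $\mathcal M$.

Choose $\mathcal M$ maximizing $|\mathcal M|-|E(\mathcal M)|$, and put $E=E(\mathcal M)$. Then $|E|\le|\mathcal M|$. By maximality and Hall's marriage theorem, there are pairwise distinct elements $y_A\in E(\{A\})\setminus E$ for $A\in\mathcal L\setminus\mathcal M$. Choose $z_A\in\mathbf T(A)$ equal to or below $y_A$.

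Define $\lambda'$ and $\mathrm{ab}'$ to agree with $\lambda$ and $\mathrm{ab}$ on $N\cup E$. Put

$$\lambda'(y_A)=\lambda(z_A)\cap\mathrm{Reach}(A),\qquad \mathrm{ab}'(y_A)=\mathrm{ab}(z_A)\cap\mathrm{Reach}(A),$$

and let both be empty elsewhere. Then $\mathrm{ab}'(x)\subseteq\mathrm{ab}(x)$ for all $x$, and $\mathrm{ab}'$ satisfies (1). Let $y<'x$ iff

$$(\lambda'(y)\cap\mathcal L)\cup\mathrm{ab}'(y)\subseteq\mathrm{ab}'(x)\quad\text{and}\quad\mathrm{ab}'(y)\neq\mathrm{ab}'(x).$$

This is a well-founded strict order, and the abnormality set it induces at $x$ is contained in $\mathrm{ab}'(x)$. Conversely, let $B\in\mathrm{ab}'(x)$. If $B\notin\mathcal M$, then $y_B<'x$ by (1). If $B\in\mathcal M$, then $x$ and its old witness $y$ for $B$ both lie in $N\cup E$, so $y<'x$. Thus the induced sets are exactly the sets $\mathrm{ab}'(x)$.

The links hold at $y_A$ because they hold at $z_A$ and $\mathrm{Reach}(A)$ is closed under positive links. They clearly hold elsewhere, and so does the ABox. By minimality $\mathrm{ab}'=\mathrm{ab}$. Hence at most $|N|+|\mathcal L|$ elements of $\mathcal I$ have a non-empty abnormality set.

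Restrict $\mathcal I$ to these elements, one witness for each of their abnormalities, the set $N$, and an instance of the query concept if one is needed. This is a model of polynomial size with unchanged abnormality sets. It is minimal, since a preferred model could be extended by isolated elements with empty labels to a model preferred to $\mathcal I$. ∎

### 4.2 Lower Bound.

Given an explicit instance of Selection, take individuals $a,c_w,h_{w,s},v_u,p_b$, where $w$ is an index, $u$ is a variable and $s,b\in\{0,1\}$. Each individual $o$ is asserted to belong to a name $S_o$ of its own, with $S_a=R$. These names are declared pairwise disjoint. We also assert $X_u(v_u)$ and $Z(p_b)$.

The set $\mathcal L$ consists of the names $C_w,A_{w,s},X_u,P_b$ and the only flag $Z$. Besides the disjointness links and the root links, the TBox contains

$$\begin{aligned}
&R\sqsubseteq C_w,\quad \mathbf T(C_w)\sqsubseteq S_{c_w},\quad S_{c_w}\sqsubseteq A_{w,s},\quad S_{c_w}\sqsubseteq P_{b_w},\\
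&\mathbf T(A_{w,0})\sqsubseteq\neg G,\quad\mathbf T(A_{w,1})\sqsubseteq G,\quad\mathbf T(A_{w,s})\sqsubseteq X_u\ \ (u\in U(w,s)),\\
&\mathbf T(P_b)\sqsubseteq\neg P_{1-b},\quad\mathbf T(P_b)\sqsubseteq\neg S_{c_w},\quad\mathbf T(P_b)\sqsubseteq\neg S_{h_{w,s}}.
\end{aligned}$$

**Lemma 8.** *This network has a flagged minimal model iff the instance is positive.*

*Proof.* For a selection $\sigma$, define a model $\mathcal I_\sigma$ whose elements are the individuals. Its order is generated by $h_{w,\sigma(w)}<c_w$, $p_{b_w}<c_w$ and $c_w<a$. Every label contains $Q$, the asserted names and their strict consequences. In addition:

- $p_b$ gets $P_b$;
- $h_{w,\sigma(w)}$ gets $A_{w,\sigma(w)}$ and the names required by $\mathbf T(A_{w,\sigma(w)})$;
- $c_w$ gets $C_w$ and the names required by $\mathbf T(A_{w,1-\sigma(w)})$.

All links hold, and

$$\mathrm{ab}(c_w)=\{A_{w,\sigma(w)},P_{b_w},Z\}\cup\{X_u\mid u\in U(w,\sigma(w))\}.$$

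($\Leftarrow$) Let $\sigma$ be unsatisfiable, and suppose a model $\mathcal J\preceq\mathcal I_\sigma$ is not flagged. The only possible witness for $C_w$ is $c_w$, so $c_w<a$ in $\mathcal J$. The witness for $P_{b_w}$ below $c_w$ is not in $Z$. The last line of links then forces it to be some $v_u$. So $X_u\in\mathrm{ab}(c_w)$, and $u\in U(w,\sigma(w))$. Setting $\alpha(u)=1$ iff $v_u\in P_1^{\mathcal J}$ therefore satisfies $\sigma$, a contradiction. Lemma 6 applies.

($\Rightarrow$) Let $\mathcal I$ be flagged and minimal. Because of $G$, we can choose $\sigma(w)$ with $A_{w,\sigma(w)}\in\mathrm{ab}^{\mathcal I}(c_w)$. Suppose $\alpha$ satisfies $\sigma$. Modify $\mathcal I_\sigma$ as follows. Add $P_{\alpha(u)}$ to each $v_u$. Replace the generating pair $p_{b_w}<c_w$ by $v_u<c_w$ for some $u\in U(w,\sigma(w))$ with $\alpha(u)=b_w$. Add the remaining elements of $\Delta^{\mathcal I}$ as isolated elements with empty labels.

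This gives a model $\mathcal J$ in which only $a$ and the $c_w$ have abnormalities. Those of $c_w$ lie in $\mathrm{Reach}(A_{w,\sigma(w)})\cup\{P_{b_w}\}$, and those of $a$ lie in $\bigcup_w\mathrm{Reach}(C_w)$. By (1), $\mathcal J\preceq\mathcal I$. But $Z\notin\mathrm{ab}^{\mathcal J}(a)$, contradicting minimality. ∎

Minimality of a given finite model can be checked in co-NP, and the positive links above form no cycle. Lemmas 4 and 6–8 thus give the following.

**Theorem 9.** *For networks with one operator, concept satisfiability is $\Sigma_2^p$-complete, and subsumption and instance checking are $\Pi^p_2$-complete. The lower bounds hold for acyclic networks.*

## 5 Complexity of networks with two operators.

For any fixed $k$, concept satisfiability in $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$ and in $\mathcal{ALCIO}+\mathbf T^+_{\mathsf{min}}$ is in $\mathsf{NExp^{NP}}$. Subsumption and instance checking are in co-$\mathsf{NExp^{NP}}$ (Fernández Gil 2014). It remains to prove the lower bound, which rests on the failure of (1).

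**Example 10.** Take the links $E\sqsubseteq F_b$ and $\mathbf T_2(F_b)\sqsubseteq X_b$ for $b=0,1$, with $X_0,X_1\in\mathcal L_1$. An instance of $E$ can avoid $X_b$ only by having $F_b$ in its set $\mathrm{ab}_2$. Suppose no element of $\mathcal I$ has both $F_0$ and $F_1$ there. Then every model $\mathcal J\preceq\mathcal I$ satisfies $E\sqsubseteq X_0\sqcup X_1$, and an instance of $E$ need pass only one of the two names upwards along $<_1$.

Fix a succinct instance of Selection. The intended model has two binary trees below $a$ in the order $<_1$. The leaves of the first are the variables, and those of the second are the indices. Bonatti, Lutz, and Wolter (2009) also use a tree with addressed leaves, which they generate with roles.

Each leaf stores a set of *marks* in its set $\mathrm{ab}_1$. The marks ensure that a preferred model can put variable $u$ below index $w$ only if $u$ belongs to the set selected at $w$. Index $w$ needs a witness for $P_{b_w}$, and only a variable can provide one without bringing in the flag $Z$. So $Z$ can be removed exactly when the selection is satisfiable. Further flags can be removed whenever a model departs from the intended form.

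### 5.1 The Reduction.

**Marks.** Let $\Gamma=\{1,\dots,n\}^3\times\{0,1\}^3$. For $u\in\{0,1\}^n$ put

$$\mathrm{code}(u)=\{(i,j,l,u_i,u_j,u_l)\mid 1\le i,j,l\le n\}.$$

If $1\le|U|\le3$, then $\mathrm{code}(u)\subseteq\bigcup_{u'\in U}\mathrm{code}(u')$ iff $u\in U$. For if $u\notin U$, three positions suffice to distinguish $u$ from all members of $U$. This is a simple superimposed code in the sense of Kautz and Singleton (1964).

Build two circuits of fan-in at most two. Each has pairwise distinct non-input gates as outputs, indexed by $\Gamma$.

- $\Phi_{\mathsf v}$ maps $u$ to the characteristic vector of $\mathrm{code}(u)$.
- $\Phi_{\mathsf c}$ maps $(w,s)$ to the characteristic vector of $\bigcup_{u\in U(w,s)}\mathrm{code}(u)$.

Throughout, $\tau$ ranges over $\{\mathsf v,\mathsf c\}$ and $b$ over $\{0,1\}$.

Each gate $g$, including each input, has two *marks* $g^0$ and $g^1$. All marks are distinct, with one exception: for $\gamma\in\Gamma$, the mark $g^1$ of output $\gamma$ is $\gamma$ itself in both circuits. Let $M_\tau$ be the set of marks of $\Phi_\tau$, so that $M_{\mathsf v}\cap M_{\mathsf c}=\Gamma$. For $1\le d\le n$, let $\mu^\tau_{d,b}$ be the mark $g^b$ of the $d$-th input of $\Phi_\tau$.

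The *run* of a circuit on an input is the set of marks $g^b$ such that $g$ evaluates to $b$. Let $m_{\mathsf v}(u)$ be the run of $\Phi_{\mathsf v}$ on $u$. Let $m_{\mathsf c}(w,s)$ be the run of $\Phi_{\mathsf c}$ on $(w,s)$ together with all of $M_{\mathsf v}\setminus\Gamma$. Then

$$m_{\mathsf v}(u)\subseteq m_{\mathsf c}(w,s)\quad\text{iff}\quad u\in U(w,s).\tag{2}$$

The sets $\{g^0,g^1\}$ are the *gate pairs*. An *error* of $\Phi_\tau$ is either one of its gate pairs, or a choice of marks for a non-input gate and its predecessors that violates the truth table of the gate. If a set of marks meets every gate pair of $\Phi_\tau$ and includes no error of $\Phi_\tau$, its intersection with $M_\tau$ is a run.

**Sorts and calls.** The *node sorts* are the concept names $R$, $V$, $C_0$, $C_1$ and $S^\tau_{d,b}$ for $1\le d\le n$. They *call* other sorts according to this acyclic table.

| Sort | Calls |
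|---|---|
| $R$ | $S^\tau_{1,b}$ for all $\tau$ and $b$ |
| $S^\tau_{d,b}$ | $E_{\{\mu^\tau_{d,b}\}}$, and also $S^\tau_{d+1,0}$ and $S^\tau_{d+1,1}$ if $d<n$ |
| $S^{\mathsf v}_{n,b}$, in addition | $V$, $K_0$, $K_1$ |
| $S^{\mathsf c}_{n,b}$, in addition | $C_b$ |
| $V$ | $E_D$ for each gate pair $D$ of $\Phi_{\mathsf v}$ |
| $C_b$ | $V$; $E_D$ for each gate pair $D$ of $\Phi_{\mathsf c}$; $E_{\{\mu\}}$ for each $\mu\in M_{\mathsf v}\setminus\Gamma$ |

A set $D$ of marks is a *dial* if $E_D$ occurs in the table. Each $E_D$ plays the part of $E$ in Example 10.

A *check* is a pair $W=(S_W,B_W)$ of a node sort and a set of marks. It expresses that no node of sort $S_W$ should store all of $B_W$. The checks are:

- $(S^\tau_{d,b},\{\mu^\tau_{d,1-b}\})$;
- $(V,B)$ for each error $B$ of $\Phi_{\mathsf v}$;
- $(C_b,B)$ for each error $B$ of $\Phi_{\mathsf c}$.

Every mark occurs in some check. Each check $W$ also serves as a concept name.

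The individuals are $a$, $k_0$, $k_1$ and the *helpers*. The helpers are $f$, one $f_{D,\mu}$ for each dial $D$ and $\mu\in D$, and one $h_W$ for each check $W$. The *sorts* are the node sorts, the names $E_D$, $K_0$, $K_1$, and a name $H_o$ for each helper $o$. Each called sort $S$ has a companion name $\widehat S$.

**The network $\mathcal K$.** The minimized names are

$$\mathcal L_1:\ \ \widehat S,\ X_{W,\mu}\ (\mu\in B_W),\ P_b,\ Z_D,\ Z;\qquad\qquad \mathcal L_2:\ \ F_{D,\mu}\ (\mu\in D),\ W,\ F,\ Z_W.$$

The flags are $Z$ and the $Z_D$ in $\mathcal L_1$, and the $Z_W$ in $\mathcal L_2$. For $\mu\in D$ put

$$\mathrm{Out}(D,\mu)=\{Z_D\}\cup\{X_{W,\mu},\,Z_W\mid W\text{ is a check with }\mu\in B_W\}.$$

The ABox consists of $R(a)$, $K_b(k_b)$, $\widehat K_b(k_b)$, and $H_o(o)$ for each helper $o$. The TBox consists of the root links and the following.

- **(A1)** $S\sqsubseteq\neg S'$ for distinct sorts $S,S'$.
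- **(A2)** $S\sqsubseteq\widehat{S'}$ and $\mathbf T_1(\widehat{S'})\sqsubseteq S'$ whenever $S$ calls $S'$.
- **(A3)** $E_D\sqsubseteq F_{D,\mu}$ and $\mathbf T_2(F_{D,\mu})\sqsubseteq A$, for $\mu\in D$ and $A\in\mathrm{Out}(D,\mu)$.
- **(A4)** $R\sqsubseteq W$. For $\mu\in B_W$, the links $\mathbf T_2(W)\sqsubseteq X_{W,\mu}$ and $\mathbf T_1(X_{W,\mu})\sqsubseteq Z_W$. For node sorts $S\ne S_W$, the link $\mathbf T_2(W)\sqsubseteq\neg S$.
- **(A5)** $C_b\sqsubseteq P_b$, $\ K_b\sqsubseteq P_b$, $\ \mathbf T_1(P_b)\sqsubseteq F$ and $\mathbf T_1(P_b)\sqsubseteq\neg P_{1-b}$. For sorts $S\notin\{V,K_b\}$, the link $\mathbf T_1(P_b)\sqsubseteq\neg S$.
- **(A6)** $\mathbf T_2(F)\sqsubseteq Z$. For $S\in\{R,V,K_0,K_1\}$, the links $S\sqsubseteq F$ and $\mathbf T_2(F)\sqsubseteq\neg S$.

The network is rooted and can be built in polynomial time. Its positive links form no cycle, since they all go forward in this list: the sorts in the order of calls, each preceded by its companion; the names $W,F_{D,\mu},P_b$; the names $X_{W,\mu},F$; the flags; $Q$.

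By (A1) and (A2), every model satisfies:

$$\text{if }x\in S\text{ and }S\text{ calls }S',\text{ then some }y<_1x\text{ lies in }\widehat{S'}\text{ and in }S'.\tag{3}$$

We say that $x$ *sees* the mark $\mu$ if $X_{W,\mu}\in\mathrm{ab}_1(x)$ for all checks $W$ with $\mu\in B_W$.

### 5.2 Layouts.

All the models that we construct have a common form, so we verify the links only once.

**Definition 11 (Layouts).** A *layout* on a set $\Delta$ containing the individuals consists of the following.

1. Finitely many elements are given a sort. The individuals get their asserted sorts, and no other element gets one of those. Elements with a node sort are *nodes*.
2. Each element $e$ of sort $E_D$ has a set $\mathrm{on}(e)\subseteq D$.
3. Finitely many elements without a sort are *suppliers*. Each is either *costly* or *free*.
4. Every supplier has a *value* in $\{0,1\}$, and $k_b$ has value $b$. A $V$-node may have a value. Nothing else has one.
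5. Each node has, for every sort called by its sort, one *call arrow* to an element of the called sort. Each $C_b$-node also has one *value arrow* to an element of value $b$. There are no other arrows.
6. Each check $W$ has a *reporter*. This is either $h_W$ or an $S_W$-node that reaches every mark in $B_W$.

Here a node *reaches* $\mu$ if a path of arrows leads from it to some $e$ with $\mu\in\mathrm{on}(e)$.

A layout determines an interpretation. Labels contain $Q$ and, beyond that, only the following names.

- An element of sort $S$ gets $S$, the companion $\widehat S$ if there is one, and the right-hand sides of the strict positive links leaving $S$.
- An element $e$ of sort $E_D$ gets $\mathrm{Out}(D,\mu)$ for each $\mu\in\mathrm{on}(e)$. The helper $f_{D,\mu}$ gets $F_{D,\mu}$ and $\mathrm{Out}(D,\mu)$.
- An element of value $b$ gets $P_b$ and $F$. The helper $f$ and the costly suppliers get $F$ and $Z$.
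- The reporter of $W$ gets $W$ and all $X_{W,\mu}$ with $\mu\in B_W$. If it is $h_W$, it also gets $Z_W$.

We put $y<_1x$ iff a non-empty path of arrows leads from $x$ to $y$. The order $<_2$ is generated by these pairs:

- $f_{D,\mu}<_2e$, for $e$ of sort $E_D$ and $\mu\in D\setminus\mathrm{on}(e)$;
- $f<_2x$, for $x$ a free supplier or of sort $R$, $V$, $K_0$ or $K_1$;
- $x<_2a$, for each reporter $x$.

**Lemma 12.** *The interpretation of a layout is a model of $\mathcal K$. For $\mu\in B_W$, it has $X_{W,\mu}\in\mathrm{ab}_1(x)$ iff $x$ is a node that reaches $\mu$. In particular, seeing and reaching coincide.*

*Proof.* Both relations are finite strict orders. A target of an arrow has $X_{W,\mu}$ in its label iff it has $\mu$ in its set $\mathrm{on}$ or is a node reporting $W$. In the second case it reaches $\mu$. This proves the claim about $\mathrm{ab}_1$.

The ABox and the strict links hold by construction. We check the remaining links.

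- (A2) An instance of $\widehat{S'}$ either has sort $S'$ or has an arrow to another instance of $\widehat{S'}$.
- (A3) The $<_2$-minimal instances of $F_{D,\mu}$ are $f_{D,\mu}$ and the elements $e$ of sort $E_D$ with $\mu\in\mathrm{on}(e)$. They carry $\mathrm{Out}(D,\mu)$.
- (A4) The only $<_2$-minimal instance of $W$ is its reporter, which has the required names and an allowed sort. Every instance of $X_{W,\mu}$ carries $Z_W$, except a node reporting $W$. Such a node has $X_{W,\mu}$ in $\mathrm{ab}_1$.
- (A5) A $C_b$-node is not in $\mathbf T_1(P_b)$, because of its value arrow. The other instances of $P_b$ have value $b$. They carry $F$, lack $P_{1-b}$, and have sort $V$, sort $K_b$ or no sort.
- (A6) The $<_2$-minimal instances of $F$ are $f$ and the costly suppliers. They carry $Z$ and have none of the excluded sorts.
- Root links: $Q$ holds everywhere, and $a$ is the only instance of $R$. Apart from flags, the minimized names in its label are $\widehat S^\tau_{1,b}$, $W$ and $F$. It is atypical for all of these. ∎

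### 5.3 Lower Bound.

**Lemma 13.** *If the instance is positive, then $\mathcal K$ has a flagged minimal model.*

*Proof.* Let $\sigma$ be unsatisfiable. We define a finite layout with two trees, which share the root $a$ of depth 0.

Tree $\tau$ has a node $t^\tau_w$ of depth $d$ and sort $S^\tau_{d,w_d}$ for each $w\in\{0,1\}^d$ with $1\le d\le n$. These nodes are arranged by prefixes. For $|w|=n$, the node $t^\tau_w$ has a single child, the leaf $\ell^\tau_w$. Its sort is $V$ if $\tau=\mathsf v$, and $C_{w_n}$ if $\tau=\mathsf c$. We call $w$ the *address* of $t^\tau_w$ and of $\ell^\tau_w$.

For each dial $D$ and $\mu\in D$, there is one element $e_{D,\mu}$ of sort $E_D$, with $\mathrm{on}(e_{D,\mu})=\{\mu\}$. There are two suppliers, both costly, of values 0 and 1. No $V$-node has a value, and each $W$ is reported by $h_W$.

The arrows are as follows.

- Every node has call arrows to its children.
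- Calls of $K_b$ and of singleton dials go to the only element of that sort.
- For a gate pair $D$ of its circuit, $\ell^{\mathsf v}_u$ points to the $e_{D,\mu}$ with $\mu\in m_{\mathsf v}(u)$, and $\ell^{\mathsf c}_w$ points to the $e_{D,\mu}$ with $\mu\in m_{\mathsf c}(w,\sigma(w))$.
- The call of $V$ at $\ell^{\mathsf c}_w$ goes to some $\ell^{\mathsf v}_u$ with $u\in U(w,\sigma(w))$. Its value arrow goes to the supplier of value $w_n$.

Let $\mathcal I$ be the resulting model. The leaf $\ell^{\mathsf v}_u$ sees exactly $m_{\mathsf v}(u)$. By (2), $\ell^{\mathsf c}_w$ sees exactly $m_{\mathsf c}(w,\sigma(w))$. Consequently,

$$\text{in }\mathcal I,\text{ a node of tree }\tau\text{ with address }w\text{ does not see }\mu^\tau_{j,1-w_j}\text{ for }j\le|w|.\tag{4}$$

So, for every check $W$, no $S_W$-node sees all of $B_W$.

Let $\mathcal J\preceq\mathcal I$ be any model. By Lemma 6 it suffices to show that $\mathcal J$ is flagged. Note that whatever an element sees in $\mathcal J$, it also sees in $\mathcal I$.

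*Step 1: the flags $Z_D$.* No set $\mathrm{ab}_2^{\mathcal I}(y)$ contains $F_{D,\mu}$ for all $\mu\in D$. By (A3), every instance of $E_D$ in $\mathcal J$ therefore carries $\mathrm{Out}(D,\mu)$ for some $\mu\in D$. Every element $<_1$-above it sees $\mu$ and has $Z_D$ in $\mathrm{ab}_1$. Each $E_D$ is reachable from $R$ by calls, so (3) gives $Z_D\in\mathrm{ab}_1^{\mathcal J}(a)$.

*Step 2: in $\mathcal J$, every node keeps its sort, and every child is $<_1$-below its parent.* The root keeps its sort by the ABox. We treat tree $\mathsf c$ first and then tree $\mathsf v$, each by induction on depth.

Let $x$ be a node of tree $\tau$ with depth $d\le n$ and address $w$, and let $x'$ be a child of $x$, of sort $S$. By (3), $\mathcal J$ has some $y<_1x$ in $S$. We show that $y=x'$.

Let $S'$ be the sort of a child of $x'$. If $x'$ is a leaf, let $S'=E_D$ for a gate pair $D$ of $\Phi_\tau$ instead. Then $S$ calls $S'$, so

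$$\widehat{S'}\in\mathrm{ab}_1^{\mathcal J}(y)\subseteq\mathrm{ab}_1^{\mathcal I}(y).$$

Hence a non-empty path of arrows leads from $y$ to an element of sort $S'$. By the table of calls, $y$ is a node of tree $\tau$ of depth at most $d+1$, or else $\tau=\mathsf v$ and $y$ belongs to tree $\mathsf c$. The nodes of depth at most $d$ keep sorts different from $S$. If $\tau=\mathsf v$, so do all nodes of tree $\mathsf c$. By (A1), $y$ is a node of tree $\tau$ of depth exactly $d+1$. Let $w'$ be its address.

For $j\le d$, let $D$ be the gate pair of the $j$-th input of $\Phi_\tau$. The sort $E_D$ is reachable from $S$ by calls. By (3) and Step 1, $y$ and $x$ see a common mark of $D$ in $\mathcal J$. So $w'_j=w_j$ by (4). If $d=n$, this gives $y=x'$. If $d<n$, write $S=S^\tau_{d+1,b}$. The singleton dial called by $S$ makes $y$ see $\mu^\tau_{d+1,b}$. So $w'_{d+1}=b$, and again $y=x'$.

*Step 3: the flags $Z_W$.* By (A4), $\mathcal J$ has some $y<_2a$ in $\mathbf T_2(W)$. Suppose $y\notin Z_W^{\mathcal J}$. By (A4), $X_{W,\mu}\in\mathrm{ab}^{\mathcal J}_1(y)\subseteq\mathrm{ab}^{\mathcal I}_1(y)$ for all $\mu\in B_W$. By Lemma 12, $y$ is a node that sees all of $B_W$ in $\mathcal I$. By Step 2 and (A4), its sort is $S_W$. There is no such node, so $Z_W\in\mathrm{ab}_2^{\mathcal J}(a)$.

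*Step 4: the flag $Z$.* Suppose $Z\notin\mathrm{ab}_1^{\mathcal J}(a)$. Put $\alpha(u)=1$ iff $\ell^{\mathsf v}_u\in P_1^{\mathcal J}$. Fix an index $w$ and let $b=w_n$.

By Step 2 and (A5), $\mathcal J$ has some $y\in\mathbf T_1(P_b)$ with $y<_1\ell^{\mathsf c}_w<_1a$. Then $y$ is in $F$ but not in $Z$, so $F\in\mathrm{ab}_2^{\mathcal J}(y)\subseteq\mathrm{ab}_2^{\mathcal I}(y)$. As $y\neq a$, it is $k_0$, $k_1$ or some $\ell^{\mathsf v}_u$. The ABox puts $k_0$ and $k_1$ into $\widehat K_0$ and $\widehat K_1$, and neither name is in $\mathrm{ab}_1^{\mathcal I}(\ell^{\mathsf c}_w)$. Hence $y=\ell^{\mathsf v}_u$ for some $u$, and $\alpha(u)=b$ by (A5).

By Steps 1 and 2, $y$ sees in $\mathcal J$ a mark from every gate pair of $\Phi_{\mathsf v}$. In $\mathcal I$ it sees only $m_{\mathsf v}(u)$, so in $\mathcal J$ it sees all of $m_{\mathsf v}(u)$. Then so does $\ell^{\mathsf c}_w$, in $\mathcal J$ and hence in $\mathcal I$. By (2), $u\in U(w,\sigma(w))$. Thus $\alpha$ satisfies $\sigma$, a contradiction. ∎

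**Lemma 14.** *If $\mathcal K$ has a flagged minimal model, then the instance is positive. Moreover, every flagged minimal model has at least $2^n$ elements.*

*Proof.* Let $\mathcal I$ be a flagged minimal model, finite or not. By (A1) the individuals denote distinct elements.

*Step 1: extracting a layout on $\Delta^{\mathcal I}$.* Give the individuals their sorts, and start at $a$. For each node $x$ found so far and each sort $S'$ that its sort calls, choose $y$ as in (3). Give $y$ the sort $S'$ and draw the call arrow to it. The exception is $S'=K_b$, where we ignore $y$ and draw the arrow to $k_b$. This process is finite, and by (A1) no element receives two sorts.

Next, for each $C_b$-node $x$, (A5) provides some $y<_1x$ in $\mathbf T_1(P_b)$. Give $y$ the value $b$ and draw the value arrow to it. By (A5), no element receives two values, and if $y$ has received a sort then it is a $V$-node or $k_b$. If $y$ has received no sort, make it a supplier, costly iff $y\in Z^{\mathcal I}$.

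Finally, put $\mathrm{on}(e)=\{\mu\in D\mid e\in\mathbf T_2(F_{D,\mu})^{\mathcal I}\}$ for $e$ of sort $E_D$, and let $h_W$ report $W$. Let $\mathcal J_0$ be the model of this layout. We claim that $\mathcal J_0\preceq\mathcal I$.

Every target $y$ of an arrow satisfies $\lambda^{\mathcal J_0}(y)\cap\mathcal L_1\subseteq\lambda^{\mathcal I}(y)$. Every arrow descends in the order $<_1$ of $\mathcal I$, except possibly the call arrows to $k_b$. These contribute only $\widehat K_b$ and $P_b$, which the ignored witness also carries. So the sets $\mathrm{ab}_1$ have not grown.

The non-empty sets $\mathrm{ab}_2^{\mathcal J_0}$ are of three kinds.

- For $e$ of sort $E_D$, the set consists of the names $F_{D,\mu}$ with $\mu\in D\setminus\mathrm{on}(e)$ and the names $Z_W\in\mathrm{Out}(D,\mu)$ for these $\mu$. In $\mathcal I$, the witnesses for these $F_{D,\mu}$ below $e$ carry all these names.
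- For a $V$-node, a free supplier or $k_b$, the set is $\{F\}$. By (A5) and (A6), $F$ is in the corresponding set of $\mathcal I$.
- For $a$, the set consists of $F$ and all $W$ and $Z_W$. These lie in $\mathrm{ab}_2^{\mathcal I}(a)$ by (A6), by (A4), and because $\mathcal I$ is flagged.

Thus $\mathcal J_0\preceq\mathcal I$, and $\mathcal J_0$ is itself minimal and flagged. In each remaining step we get a contradiction by changing the layout so that its model is $\preceq\mathcal J_0$ and is not flagged.

*Step 2: no set $\mathrm{on}(e)$ is empty.* Suppose $e$ has sort $E_D$ and $\mathrm{on}(e)=\emptyset$. Redirect to $e$ all arrows that end in elements of sort $E_D$. The only $\mathcal L_1$-name of $e$ is $\widehat E_D$, which the old targets also carry. So no set $\mathrm{ab}_1$ grows, and the sets $\mathrm{ab}_2$ are unchanged. No target of an arrow carries $Z_D$ any more, so this flag is lost.

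*Step 3: no $S_W$-node sees all of $B_W$.* Suppose $x$ does. Make $x$ the reporter of $W$. Its new $\mathcal L_1$-names $X_{W,\mu}$ are already in $\mathrm{ab}_1(x)$, so the sets $\mathrm{ab}_1$ are unchanged. Among the sets $\mathrm{ab}_2$, only that of $a$ is affected. Through $x$ it receives $W$ and possibly $F$, which it had before. It loses $Z_W$, which came only from $h_W$.

*Step 4: reading off a selection.* For $w\in\{0,1\}^n$, follow from $a$ the call arrows for $S^\tau_{1,w_1},\dots,S^\tau_{n,w_n}$ to a node $t^\tau_w$. Then follow the call arrow for $V$ or $C_{w_n}$ to a node $\ell^\tau_w$.

Consider the set of marks seen by $\ell^\tau_w$. It meets every gate pair of $\Phi_\tau$ by Step 2. It includes no error of $\Phi_\tau$ by Step 3. It omits $\mu^\tau_{d,1-w_d}$, by Step 3 applied to the $d$-th node of the path.

A $V$-node reaches only marks in $M_{\mathsf v}$, so $\ell^{\mathsf v}_u$ sees exactly $m_{\mathsf v}(u)$. A $C_b$-node sees all of $M_{\mathsf v}\setminus\Gamma$ by Step 2, so $\ell^{\mathsf c}_w$ sees exactly $m_{\mathsf c}(w,\sigma(w))$ for some bit $\sigma(w)$. In particular, the nodes $\ell^\tau_w$ are pairwise distinct. This proves the size bound.

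*Step 5: $\sigma$ is unsatisfiable.* Suppose $\alpha$ satisfies $\sigma$. Change the layout as follows.

- Turn all suppliers into ordinary elements without sort or value.
- Erase the values of all $V$-nodes, and then give each $\ell^{\mathsf v}_u$ the value $\alpha(u)$.
- For each $w$, choose $u\in U(w,\sigma(w))$ with $\alpha(u)=w_n$. Point both the value arrow and the $V$-arrow of $\ell^{\mathsf c}_w$ to $\ell^{\mathsf v}_u$.

Every $C_b$-node is some $\ell^{\mathsf c}_w$, so this is a layout. No set $\mathrm{ab}_2$ grows.

For $\mathrm{ab}_1$, it suffices to examine the arrows that end in $V$-nodes, since all other remaining arrows and the labels of their targets are unchanged. Such an arrow ends in some $\ell^{\mathsf v}_u$, and starts at $t^{\mathsf v}_u$ or at an $\ell^{\mathsf c}_w$ for which $u$ was chosen. It contributes:

1. the name $\widehat V$, and the names $\widehat E_D$ and $Z_D$ for the gate pairs $D$ of $\Phi_{\mathsf v}$;
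2. the names $X_{W,\mu}$ with $\mu\in m_{\mathsf v}(u)$;
3. the name $P_{\alpha(u)}$.

In $\mathcal J_0$, the node $t^{\mathsf v}_u$ already received the first two groups through the same arrow, and the third from $k_{\alpha(u)}$. The node $\ell^{\mathsf c}_w$ received the first group through its old $V$-arrow, by Step 2. It had the second group by (2), and the third through its old value arrow. So no set $\mathrm{ab}_1$ grows.

No target of an arrow carries $Z$ any more, so this flag is lost. ∎

Lemmas 4, 6, 13 and 14, the remark on acyclicity and the known upper bounds give the main result.

**Theorem 15.** *For networks with any fixed number $k\ge2$ of operators, concept satisfiability is $\mathsf{NExp^{NP}}$-complete, and subsumption and instance checking are co-$\mathsf{NExp^{NP}}$-complete. The lower bounds hold for acyclic networks with two operators and the queries $R\sqcap\neg Q$, $R\sqsubseteq Q$ and $Q(a)$.*

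Every link is an axiom of $\textit{DL-Lite}_c$ with typicality. In Left Local $\mathcal{EL}^\bot$, a link $L\sqsubseteq\neg B$ can be written as $L\sqsubseteq N$ and $N\sqcap B\sqsubseteq\bot$, with $N$ fresh and not minimized. Both languages are fragments of $\mathcal{ALCIO}$. Combining Theorems 9 and 15 with the upper bounds of Giordano et al. (2011) and Fernández Gil (2014), we obtain the following.

**Corollary 16.** *Subsumption and instance checking in $\textit{DL-Lite}_c\mathbf T_{\mathsf{min}}$ and in Left Local $\mathcal{EL}^\bot\mathbf T_{\mathsf{min}}$ are $\Pi_2^p$-complete. When these logics are extended to a fixed number $k\ge2$ of operators, with the semantics of $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$, both problems are co-$\mathsf{NExp^{NP}}$-complete.*

The nondeterministic time hierarchy theorem relativizes, so $\Sigma^p_2=\mathsf{NP^{NP}}\neq\mathsf{NExp^{NP}}$. The gap therefore depends on no unproved assumption.

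**Corollary 17.** *There is no polynomial-time many-one reduction from instance checking for two-operator networks to any problem in $\Pi^p_2$. In particular, there is none to entailment in either of the one-operator logics of Corollary 16.*

## 6 Conclusions

We have shown that the full complexity of $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$ is already present in acyclic inheritance networks with two operators. Removing roles, conjunction and disjunction does not lower it. With one operator, the same syntax is complete for the second level of the polynomial hierarchy. The proofs trace the difference to the closure property (1), which keeps the abnormal part of a minimal model small and which a second order breaks.

A cheaper treatment of several aspects must therefore exclude some of these networks or change the semantics. One candidate is to restrict how the operators alternate along paths of positive links, since our reduction passes from $\mathbf T_1$ to $\mathbf T_2$ and back. We have not determined the complexity under such a restriction.
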